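# On Multi-Criteria Restart Strategies That Are Universal at Every Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a local search algorithm should share its time among weight vectors and run lengths when the required precision $\epsilon$ is unknown. For a given $\epsilon$, Legriel, Cotton and Maler simulate $t$ steps of every constant strategy, up to $\epsilon$, with delay $m_\epsilon t(\lfloor\log_2 t\rfloor+1)$, where $m_\epsilon$ is the size of an $\epsilon$-net of the weights. For $d$ criteria and any convex body of weights, we give one deterministic strategy whose delay is $O(\log d\cdot m_\epsilon t\log (2t)\log\log m_\epsilon)$ for all small $\epsilon$ at once, and we prove that the $\log\log$ factor cannot be avoided. For any prescribed $\eta>0$, the strategy can also be made to come within a factor $1+\eta$ of the best deterministic strategy that knows $\epsilon$, whenever $\epsilon$ is small and $t$ exceeds a fixed power of $1/\epsilon$. Finally, we characterize the slowly varying overheads that can be achieved. For those that tend to infinity as $\epsilon\to0$, we find the optimal constant in the expected delay.

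**Keywords:** multi-criteria optimization, restart, weighted sum, universal strategy, covering

## 1 Introduction

An engineer who balances the speed, energy and price of a design rarely knows how finely the trade-offs must be examined. A handful of solutions may be enough for one instance, while for another the interesting solutions appear only in a narrow range of preferences. An optimizer should therefore give a coarse picture of the Pareto front early and keep refining it.

*Stochastic local search* with weighted sums builds this picture from independent runs. Each run minimizes one weighted sum of the $d$ costs for a chosen number of steps, and a *strategy* specifies the weights and the lengths. Legriel, Cotton and Maler [LCM11], building on [LSZ93], measure a strategy by its *delay*. This is the time it needs to reproduce $t$ steps of any strategy that repeats one weight and one length, when an error $\epsilon$ is allowed in the weight. Their main result is a deterministic strategy $\mathcal L_{D_\epsilon}$, built for one value of $\epsilon$, with delay at most

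$$m_\epsilon\,t\,(\lfloor\log_2t\rfloor+1).\tag{1}$$

To remove the dependence on $\epsilon$ they propose a strategy $\mathcal L^r$ with random weights, whose expected delay they leave open.

We show that randomness is not needed. For every $\eta>0$ there is a single deterministic strategy whose delay, for all small $\epsilon$, is at most

$$C_\eta\ln d\cdot m_\epsilon\,t\ln(et)\,\ln\ln m_\epsilon\quad\text{for all }t,\qquad\qquad(1+\eta)\,v_\epsilon\,t\ln t\quad\text{for }t\ge v_\epsilon^A.$$

Here $v_\epsilon\le m_\epsilon$ is the volume of the convex set of weights divided by that of an $\epsilon$-ball, and $A$ depends on $\eta$ and $d$. Among bounds valid for all small $\epsilon$, the first is optimal up to the factor $C_\eta\ln d$. The second has the optimal constant even if $\epsilon$ is known, and in the Euclidean norm it improves (1) by a factor $\Omega(d)$.

We then give a criterion that decides, for every monotone slowly varying function $h$, whether delay $O(v_\epsilon t\,h(v_\epsilon,t))$ is achievable. If $h(v,1)\to\infty$, it also gives the optimal constant for the expected delay of stochastic strategies. In particular no strategy, even a stochastic one, stays within a constant factor of (1) for all $\epsilon$.

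Section 2 fixes the model and reviews earlier work. Section 3 schedules the run lengths. Section 4 adds the weights and proves the main theorems. Section 5 applies them and computes the order of the expected delay of $\mathcal L^r$. Section 6 concludes, and the appendix proves two geometric facts.

## 2 Background

### 2.1 Weight Vectors

Let $d\ge2$ and $n=d-1$. The weights range over a compact convex set $\Lambda\subset\mathbb R^n$ of volume $V>0$. The main example is the simplex of $d$ nonnegative weights with sum one. We fix an arbitrary norm and write $B(\lambda,\epsilon)$ for its open balls.

**Definition 1 (Nets and Volume Ratio)** *An $\epsilon$-net is a subset of $\Lambda$ that meets $B(\lambda,\epsilon)$ for every $\lambda\in\Lambda$. The least size of an $\epsilon$-net is $m_\epsilon$. The volume ratio is $v_\epsilon=V/\operatorname{vol}B(0,\epsilon)$.*

The ratio $v_\epsilon$ is proportional to $\epsilon^{-n}$. The $\epsilon$-balls around a net cover $\Lambda$. Conversely, a maximal subset of $\Lambda$ with pairwise distances at least $\epsilon$ is a net, and the $\epsilon/2$-balls around its points are disjoint. Comparing volumes gives, for small $\epsilon$,

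$$v_\epsilon\le m_\epsilon\le2^dv_\epsilon.\tag{2}$$

Throughout, "for small $\epsilon$" means for all $\epsilon$ below a threshold. The threshold may depend on $\Lambda$, the norm and the parameters of the strategy, but not on the weight, length or duration being simulated. A constant written $C_\gamma$ depends on $\gamma$ alone and may change between occurrences.

### 2.2 Strategies and Delay

**Definition 2 (Strategy [LCM11])** *A strategy is an infinite sequence of runs, executed in order. Each run has a positive integer length and a weight in $\Lambda$. A stochastic strategy is a random such sequence. The constant strategy $(\lambda,c)$ repeats the run of weight $\lambda$ and length $c$.*

Let $N_c(T)$ be the number of runs that have received at least $c$ steps by time $T$. Counting steps gives

$$\sum_{c\ge1}N_c(T)\le T.\tag{3}$$

In time $t$ the strategy $(\lambda,c)$ completes $\lfloor t/c\rfloor$ runs. As in [LCM11], a longer run may stand in for a shorter one.

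**Definition 3 (Delay)** *Let $\tau(\lambda,\epsilon,c,k)$ be the first time at which $k$ runs with weights in $B(\lambda,\epsilon)$ have each received at least $c$ steps. For real $t\ge1$, the delay and the expected delay are*

$$\delta(\epsilon,t)=\sup_{\lambda\in\Lambda,\ c\le t}\tau(\lambda,\epsilon,c,\lfloor t/c\rfloor),\qquad\bar\delta(\epsilon,t)=\sup_{\lambda\in\Lambda,\ c\le t}\mathbb E\,\tau(\lambda,\epsilon,c,\lfloor t/c\rfloor).$$

The two coincide for deterministic strategies. Although $\delta$ is defined through constant strategies, it controls all the others.

**Proposition 1 (Arbitrary Strategies)** *Consider any runs with weights $\lambda_i$ and lengths $c_i$ such that $\sum c_i\le t$. By time $\delta(\epsilon,t)$ they can be matched to distinct runs of the strategy, the $i$-th of which has its weight in $B(\lambda_i,\epsilon)$ and has received at least $c_i$ steps.*

**Proof.** Order the runs so that $c_1\ge c_2\ge\cdots$. Then $ic_i\le t$, so run $i$ has at least $\lfloor t/c_i\rfloor\ge i$ candidates. Match the runs greedily in this order. ∎

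### 2.3 Related Work

Luby, Sinclair and Zuckerman [LSZ93] introduced the sequence $\mathcal L=1,1,2,1,1,2,4,\dots$ and showed that its logarithmic overhead has the optimal order. Sharing time along a hyperbola of run numbers and run lengths also underlies hyperbolic dovetailing [Kir09] and Hyperband [LJD+18]. Ashur and Har-Peled [AH25] describe this picture and give further schedules of the same order. Our Section 3 is a variant of these schedules.

The strategy $\mathcal L_{D_\epsilon}$ of [LCM11] runs a copy of $\mathcal L$ at every point of a net. One could share time among these strategies for $\epsilon=1/2,1/4,\dots$. The shares must be summable, however, so this multiplies (1) by more than $\log(1/\epsilon)$ for infinitely many of these values. The strategy $\mathcal L^r$ combines the lengths $\mathcal L$ with independent uniform weights. For it, [LCM11] estimates the expected time spent near a given constant strategy.

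The closest later result is Scaman's [Sca23, Theorem 4], which concerns a single criterion. For any $\psi$ with $\sum_i1/\psi(i)<\infty$, he gives a random sequence of lengths with the following property. If a run of length $c$ succeeds with probability $q$, then the expected time to success is

$$O\Big(\frac cq\Big(1+\min\Big\{\log\frac cq,\ \psi(\lfloor\log c\rfloor),\ \psi\big(\lfloor\log\tfrac1q\rfloor\big)\Big\}\Big)\Big).$$

With uniform weights, our setting corresponds to $q\approx c/(v_\epsilon t)$. Thus the sufficiency of the series condition in Corollary 2 is, for stochastic strategies, essentially his idea. Conditions of this kind are also familiar from unbounded search [BY76]. His bound concerns one target in expectation, while our deterministic bounds hold for all weights together. Moreover, for nondecreasing $\psi$ his overhead is not $O(\log t\log\log v_\epsilon)$: take $c=t$ and $\log v_\epsilon=\log^2t$, and note that $\psi(i)/(i\log i)$ is unbounded.

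We choose weights by sampling and then repairing, a method due to Rogers [Rog57]. At a single radius, $k$-fold coverings of density $O(\max\{k,n\ln n\})$ are known [FNN16, NP16]. We need one sequence that works for all prefixes and all small radii. The logarithmic averaging in the proof of Theorem 4 is a standard device from the theory of search games [Gal80].

## 3 Scheduling the Run Lengths

We first ignore the weights. A schedule is described by the rate at which it should produce runs of length at least $c$ when an internal clock shows $s$.

**Definition 4 (Rate Function)** *A rate function $g(s,c)\ge0$ is defined for real $s\ge1$ and integer $c\ge1$. It is nonincreasing in $c$, and $\sum_cg(s,c)$ is finite for each $s$. Its load is $\limsup_{s\to\infty}\sum_cg(s,c)$.*

**Definition 5 (Phased Schedule)** *Fix $0<\gamma\le1/12$ and let $s_j=(1+\gamma)^j$. The schedule of $g$ consists of phases $j=1,2,\dots$. For every $c$, phase $j$ contains exactly*

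$$\lfloor(s_j-s_{j-1})\,g(s_j,c)\rfloor$$

*runs of length at least $c$. The runs of a phase are executed from longest to shortest.*

These integers are nonincreasing in $c$ and eventually zero, so they determine the phase. All the rate functions used below produce infinitely many runs. We call $s_j-s_{j-1}$ the *width* of phase $j$, and call the phase *recent* at $s$ if $\gamma s\le s_j\le s$.

**Proposition 2 (Progress of the Schedule)** *Let $g$ have load less than $K$. For all sufficiently large $s$, there are at most $C_\gamma$ recent phases and they are over by time $Ks$. Moreover, whenever $c$ and $\rho$ satisfy*

$$g(u,c)\ge\rho\quad\text{for all }u\in[\gamma s,s],\tag{4}$$

*the recent phases contain at least $(1-2\gamma)\rho s-C_\gamma$ runs of length at least $c$. The last recent phase alone contains at least $\lfloor\gamma\rho s/2\rfloor$ of them.*

**Proof.** Phase $j$ lasts at most $(s_j-s_{j-1})\sum_cg(s_j,c)$. Take $K'$ strictly between the load and $K$. The phases with $s_j\le s$ last at most $K's+O(1)\le Ks$ in total.

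There are at most $1+\ln(1/\gamma)/\ln(1+\gamma)$ recent phases. Their widths add up to at least $s/(1+\gamma)-\gamma s\ge(1-2\gamma)s$. The last width is at least $\gamma s/(1+\gamma)^2\ge\gamma s/2$. Rounding loses less than one run in each phase. ∎

## 4 Multicriteria Strategies

### 4.1 Choosing the Weights

Uniform weights neglect balls centered near the boundary of $\Lambda$. A small correction removes this defect.

**Proposition 3 (Weight Distribution)** *For every $\gamma\in(0,1)$ there is a probability distribution $\mu$ on $\Lambda$ such that $\mu(B(\lambda,\epsilon))\ge(1-\gamma)/v_\epsilon$ for small $\epsilon$ and all $\lambda\in\Lambda$.*

**Proof.** Let $D$ exceed the diameter of $\Lambda$ and put $\sigma=v_D$. For $\epsilon\le D$, the set $\lambda+(\epsilon/D)(\Lambda-\lambda)$ lies in both $\Lambda$ and $B=B(\lambda,\epsilon)$. Hence

$$\operatorname{vol}(B\cap\Lambda)\ge\sigma\operatorname{vol}B.\tag{5}$$

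Let $L$ consist of the points of $\Lambda$ within distance $2\epsilon_0$ of its boundary, where $\epsilon_0\le D$ is so small that $\operatorname{vol}L\le\gamma\sigma V$. Let $\mu$ draw uniformly from $\Lambda$ with probability $1-\gamma$, and uniformly from $L$ otherwise.

Take $\epsilon\le\epsilon_0$. If $B\subset\Lambda$, the claim is immediate. Otherwise $B\cap\Lambda\subset L$, and (5) gives $\mu(B)\ge\gamma\sigma\operatorname{vol}B/\operatorname{vol}L\ge1/v_\epsilon$. ∎

The deterministic counterpart is proved in the appendix. Its additive error does not grow with the number of points or with $1/\epsilon$.

**Proposition 4 (Weight Sequence)** *For every $\gamma\in(0,1)$ there is a sequence $x_1,x_2,\dots$ in $\Lambda$ with the following property. For small $\epsilon$, all $\lambda\in\Lambda$ and all $N$, the number $Z$ of indices $i\le N$ with $x_i\in B(\lambda,\epsilon)$ satisfies*

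$$Z\ge(1-\gamma)\frac N{v_\epsilon}-C_\gamma d\ln d\qquad\text{and}\qquad Z\ge\Big\lfloor\frac N{C_\gamma m_\epsilon\ln d}\Big\rfloor.$$

**Definition 6 (Strategies $\mathcal P_g$ and $\mathcal P_g^r$)** *Both strategies use the phased schedule of $g$. In $\mathcal P_g$, the $i$-th run of every phase has weight $x_i$. In $\mathcal P_g^r$, all weights are drawn independently from $\mu$. The schedule and the weights use the same $\gamma$.*

In each phase of $\mathcal P_g$, the runs of length at least $c$ receive a prefix of the weight sequence. The same runs therefore visit small balls a few times and large balls many times, and so they serve all precisions together.

**Proposition 5 (Coverage of $\mathcal P_g$)** *There are numbers $R=C_\gamma d\ln d\ge1$ and $G=C_\gamma\ln d\ge1$, independent of $g$, with the following property. Under the hypotheses of Proposition 2, including (4), for small $\epsilon$ and all $\lambda\in\Lambda$, strategy $\mathcal P_g$ completes by time $Ks$ at least*

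$$\max\Big\{(1-3\gamma)\frac{\rho s}{v_\epsilon}-R,\ \Big\lfloor\frac{\rho s}{Gm_\epsilon}\Big\rfloor\Big\}$$

*runs of length at least $c$ with weight in $B(\lambda,\epsilon)$.*

**Proof.** For the first bound, add the first inequality of Proposition 4 over the at most $C_\gamma$ recent phases, and use $(1-\gamma)(1-2\gamma)\ge1-3\gamma$ and $v_\epsilon\ge1$.

For the second, let $C\ge2$ be the constant of Proposition 4 and put $G=4C\ln d/\gamma$. Suppose $\rho s\ge kGm_\epsilon$ for an integer $k\ge1$. The last recent phase then has at least $\lfloor2Ckm_\epsilon\ln d\rfloor\ge Ckm_\epsilon\ln d$ runs of length at least $c$. By the second inequality of Proposition 4, at least $k$ of their weights lie in the ball. ∎

### 4.2 A Deterministic Strategy for Every Precision

Our rate function has three terms. The first is the usual hyperbola. The second adds long runs, for which the additive loss $R$ matters. The third favors short runs, which are needed in great numbers when $t$ is small compared with $m_\epsilon$.

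**Definition 7 (Strategy $\mathcal H$)** *Given $\eta\in(0,1)$, let $\gamma=\eta/12$ and $\alpha=\gamma/(R+1)$. Strategy $\mathcal H$ is $\mathcal P_g$ for*

$$g(s,c)=\frac1{c\ln s}+\frac{R+1}{\max\{c,s^{1-\alpha}\}\ln s}+\frac\gamma{c\ln(ec)\ln\ln s}$$

*when $s\ge3$ and $c\le s$, and $g(s,c)=0$ otherwise.*

**Theorem 1 (Delay of $\mathcal H$)** *Let $A=2/\alpha$. For small $\epsilon$, strategy $\mathcal H$ satisfies*

1. $\delta(\epsilon,t)\le C_\eta\ln d\cdot m_\epsilon t\ln(et)\ln\ln m_\epsilon$ *for all $t\ge1$;*
2. $\delta(\epsilon,t)\le(1+\eta)\,v_\epsilon t\ln t$ *for all $t\ge v_\epsilon^A$.*

**Proof.** We have

$$\sum_{c\le s}\frac1c=\ln s+O(1),\qquad\sum_{c\le s}\frac1{\max\{c,s^{1-\alpha}\}}=\alpha\ln s+O(1),\qquad\sum_{c\le s}\frac1{c\ln(ec)}=\ln\ln s+O(1).$$

So the load is $1+2\gamma$, and we may take $K=1+3\gamma$. Write $m=m_\epsilon$ and $v=v_\epsilon$, and fix $c\le t$. For small $\epsilon$, both values of $s$ chosen below are large enough for Proposition 2 and satisfy $\gamma s\ge\max\{t,3\}$.

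*Part 1.* Let $s=(2G/\gamma)\,mt\ln(et)\ln\ln m$. For small $\epsilon$ we have $s\le\max\{m,t\}^3$. If $t\ge m$, the first term of $g$ is at least $1/(3c\ln t)$ on $[\gamma s,s]$. If $t<m$, then $\ln\ln s\le2\ln\ln m$ and we use the third term. In both cases (4) holds with

$$\rho=\frac\gamma{2c\ln(et)\ln\ln m}.$$

Since $\rho s/(Gm)=t/c$, Proposition 5 gives $\lfloor t/c\rfloor$ suitable runs in every ball by time $Ks$.

*Part 2.* Let $s=(1+7\gamma)vt\ln t$. Since $v\le t^{\alpha/2}$ and $t$ is large, we have $s\le t^{1+\alpha}$. Therefore

$$\ln s\le(1+\gamma)\ln t\qquad\text{and}\qquad s^{1-\alpha}\le t^{1-\alpha^2}\le\gamma t/R.$$

As $\gamma\le1/12$, we have $(1-3\gamma)(1+7\gamma)\ge(1+\gamma)^2$, and so

$$(1-3\gamma)\frac s{v\ln s}\ge(1+\gamma)t.$$

If $c\le\gamma t/R$, take $\rho=1/(c\ln s)$. Proposition 5 gives at least $(1+\gamma)t/c-R\ge t/c$ runs in every ball. Otherwise $c\ge s^{1-\alpha}$, and the second term of $g$ allows $\rho=(R+1)/(c\ln s)$. This gives at least $(R+1)t/c-R\ge t/c$ runs. In both cases the time used is at most $Ks\le(1+12\gamma)vt\ln t$. ∎

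The delay is nonincreasing in $\epsilon$. Part 1 therefore gives $\delta(\epsilon,t)=O(m_\epsilon t\ln(et)\ln\ln(3m_\epsilon))$ for *all* $\epsilon>0$, with a constant that also depends on $\Lambda$ and the norm. Neither part leaves much room for improvement.

**Theorem 2 (Optimality of $\mathcal H$)** *Consider any deterministic strategy.*

1. *If $\delta(\epsilon,t)\le\kappa\,m_\epsilon t\ln(et)\ln\ln m_\epsilon$ for small $\epsilon$ and all $t\ge1$, then $\kappa\ge1$.*
2. *For all $\epsilon>0$ and $t\ge1$, we have $\delta(\epsilon,t)\ge v_\epsilon t(\ln t-1)$.*

**Proof.** *Part 1.* Fix $\gamma\in(0,1)$ and a large $T$. For $c\le\sqrt T$ let

$$q_c=\frac T{\kappa\,c\ln(ec)\ln\ln T}\in[T^{1/3},T].$$

Proposition 7 in the appendix gives $\epsilon_c$ with $(1-\gamma)q_c\le m_{\epsilon_c}\le q_c$. These radii tend to zero uniformly as $T\to\infty$, so the hypothesis gives $\delta(\epsilon_c,c)\le T$. Thus the weights of the runs counted by $N_c(T)$ form an $\epsilon_c$-net. By (3),

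$$T\ge(1-\gamma)\sum_{c\le\sqrt T}q_c=(1-\gamma)(1+o(1))\frac T\kappa.$$

Let $T\to\infty$ and then $\gamma\to0$.

*Part 2.* Suppose $T=\delta(\epsilon,t)$ is finite. For $\lambda$ uniform in $\Lambda$, any fixed weight lies in $B(\lambda,\epsilon)$ with probability at most $1/v_\epsilon$. Hence $N_c(T)\ge v_\epsilon\lfloor t/c\rfloor$ for every $c\le t$. Now use (3) and $\sum_{c\le t}\lfloor t/c\rfloor\ge t\ln t-t$. ∎

For large $t$, Theorem 1 improves (1) by a factor of about $m_\epsilon/(v_\epsilon\ln2)$. Now $\liminf_{\epsilon\to0}m_\epsilon/v_\epsilon$ is at least the least density of a covering of $\mathbb R^n$ by equal balls. To see this, nearly fill $\Lambda$ with equal, mutually separated cubes, choose the cube with the fewest net points within distance $\epsilon$ of it, and repeat it periodically. For Euclidean balls every covering has density at least $(e^{-3/2}+o(1))n$ [CFR59], so the gain is $\Omega(d)$.

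It follows that the lower bound in [LCM11, Proposition 3] should be read with the volume ratio, which that paper identifies with the net size. With the true net size it fails in high dimension.

### 4.3 General Overheads and Stochastic Strategies

Other strategies may divide the cost differently between fine precision and long duration. We now determine which divisions are possible.

**Definition 8 (Regular Overhead)** *A regular overhead is a continuous function $h:[1,\infty)^2\to(0,\infty)$, nondecreasing in each argument, such that*

- *$h(2v,t)/h(v,t)\to1$ as $v\to\infty$, uniformly in $t$;*
- *$h(v,2t)/h(v,t)\to1$ as $t\to\infty$, uniformly in $v$.*

To achieve delay $v_\epsilon t\,h(v_\epsilon,t)$, a strategy must produce about $vt/c$ runs of length at least $c$ by time $vt\,h(v,t)$. For each deadline we keep the most demanding of these requirements.

**Definition 9 (Load of an Overhead)** *For $w\ge1$ define the rate function*

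$$g_w(s,c)=\max\Big\{\frac1{c\,h(v,t)}\ :\ v\ge w,\ t\ge c,\ vt\,h(v,t)=s\Big\},$$

*with value $0$ if there is no such pair. Let $K(h)\in[0,\infty]$ be the infimum over $w$ of the load of $g_w$.*

**Theorem 3 (Achievable Overheads)** *Let $h$ be regular, $K(h)<K<\infty$ and $\eta\in(0,1)$. There are a stochastic strategy and a deterministic strategy which satisfy, respectively,*

$$\bar\delta(\epsilon,t)\le(1+\eta)K\,v_\epsilon\,t\,h(v_\epsilon,t),$$

$$\tau(\lambda,\epsilon,c,\lfloor t/c\rfloor)\le(1+\eta)K\,v_\epsilon\,(t+c\,C_\eta d\ln d)\,h(v_\epsilon,t),$$

*for small $\epsilon$, all $\lambda\in\Lambda$ and all $1\le c\le t$.*

**Proof.** Choose $w$ such that $g=g_w$ has load less than $K$. We use $\mathcal P_g^r$ and $\mathcal P_g$, with $\gamma$ a sufficiently small absolute multiple of $\eta$. Write $v=v_\epsilon$.

Let $z\ge w/\gamma$ and $s=zt\,h(z,t)$. The continuous function $x\mapsto xt\,h(x,t)$ is at most $\gamma s$ at $x=\gamma z$ and equals $s$ at $x=z$. It therefore takes every value in $[\gamma s,s]$ at some $x\in[w,z]$. So (4) holds with $\rho=1/(c\,h(z,t))$, and $\rho s=zt/c$. Also $s\ge z\,h(1,1)$.

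By Propositions 2 and 5, there is a threshold $z_0$, independent of $c$ and $t$, such that for every $z\ge z_0$ the following hold by time $Kzt\,h(z,t)$:

- (a) both strategies complete at least $(1-3\gamma)zt/c$ runs of length at least $c$;
- (b) $\mathcal P_g$ completes at least $(1-3\gamma)zt/(cv)-R$ such runs in every ball $B(\lambda,\epsilon)$.

*The deterministic strategy.* Take $z=v(1+Rc/t)/(1-3\gamma)$, so that (b) gives at least $t/c$ runs. Since $z/v\le2(1+R)$, regularity gives $h(z,t)\le(1+\gamma)h(v,t)$ for small $\epsilon$. The time used is at most $\frac{1+\gamma}{1-3\gamma}Kv(t+Rc)h(v,t)$, as required.

*The stochastic strategy.* For all large $x$ and all $t$ we have $h(2x,t)\le2^{\gamma/2}h(x,t)$. Iterating gives $h(yv,t)\le(2y)^{\gamma/2}h(v,t)$ for $y\ge1$ and small $\epsilon$. Using Bernoulli's inequality for $y\ge1$ and monotonicity for $y<1$, we get

$$h(yv,t)\le(1+\gamma y)\,h(v,t)\qquad\text{for all }y\ge\gamma.\tag{6}$$

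Let $k=\lfloor t/c\rfloor$ and $p=\mu(B(\lambda,\epsilon))\ge(1-\gamma)/v$. Among the runs of length at least $c$, let $X$ be the rank of the $k$-th one whose weight lies in the ball. It is a sum of $k$ independent geometric variables, so

$$\mathbb EX=k/p,\qquad\mathbb EX^2\le2(k/p)^2.\tag{7}$$

Put $Y=\gamma+cX/((1-3\gamma)vt)$. Then $\mathbb EY\le1+O(\gamma)$ and $\mathbb EY^2=O(1)$, with absolute constants. The lengths are deterministic and (a) holds for all $z\ge z_0$ at once. We may therefore apply it with $z=Yv\ge\gamma v$, which gives at least $X$ runs. By (6),

$$\mathbb E\,\tau(\lambda,\epsilon,c,k)\le Kvt\,h(v,t)\,\mathbb E[Y(1+\gamma Y)]\le(1+O(\gamma))Kvt\,h(v,t).\qquad∎$$

For the converse, we average over a long range of deadlines. A single deadline would lose a constant factor, because a stochastic strategy can serve its targets in random order.

**Theorem 4 (Optimality of the Load)** *Let $h$ be regular and $\kappa<\infty$. Suppose that a stochastic strategy satisfies $\bar\delta(\epsilon,t)\le\kappa\,v_\epsilon t\,h(v_\epsilon,t)$ for small $\epsilon$ and all $t\ge1$. Then $K(h)<\infty$. If moreover $h(v,1)\to\infty$ as $v\to\infty$, then $K(h)\le\kappa$.*

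**Proof.** Fix $\gamma>0$ and $J>e$. By regularity there is $c_0$ such that $h(v,Jt)\le(1+\gamma)h(v,t)$ for all $t\ge c_0$ and all $v$. Let $w$ be so large that the hypothesis holds whenever $v_\epsilon\ge w$, and fix $s$.

For each $c\ge c_0$ with $g_w(s,c)>0$, take a pair attaining the maximum in Definition 9 and write it as $(v_{\epsilon_c},t_c)$. Put

$$W_c=v_{\epsilon_c}t_c/c=s\,g_w(s,c),\qquad W=\sum_cW_c.$$

We bound $W$, and may assume $W>0$. Draw $c$ with probability $W_c/W$ and $\lambda$ uniformly from $\Lambda$, independently of each other and of the strategy. Let $Z(T)$ count the runs with weight in $B(\lambda,\epsilon_c)$ that have received at least $c$ steps by time $T$. Let $U(T)=cZ(T)/t_c$. Averaging over $\lambda$ and using (3),

$$\mathbb E\,U(T)\le\sum_c\frac{W_c}W\cdot\frac c{t_c}\cdot\frac{\mathbb EN_c(T)}{v_{\epsilon_c}}\le\frac TW.$$

For $y\in[1,J]$ let $\tau_y=\tau(\lambda,\epsilon_c,c,\lfloor yt_c/c\rfloor)$. The hypothesis and the choice of $c_0$ give $\mathbb E\tau_y\le(1+\gamma)\kappa sy$. If $y\ge U(T)+1$, then $yt_c/c\ge Z(T)+1$, and so $\tau_y>T$. Consequently

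$$\int_1^J\frac{\tau_y}{y^2}\,dy=\int_0^\infty\!\!\int_1^J\frac{\mathbf 1[\tau_y>T]}{y^2}\,dy\,dT\ge\int_0^{(J-1)W}\Big(\frac1{U(T)+1}-\frac1J\Big)dT.$$

Taking expectations and applying Jensen's inequality,

$$(1+\gamma)\kappa s\ln J\ge\int_0^{(J-1)W}\Big(\frac1{T/W+1}-\frac1J\Big)dT\ge W(\ln J-1).$$

Each term with $c<c_0$ satisfies $g_w(s,c)\le1/h(w,1)$. Thus, for every $s$,

$$\sum_cg_w(s,c)\le\frac{c_0}{h(w,1)}+(1+\gamma)\kappa\,\frac{\ln J}{\ln J-1}.$$

This proves $K(h)<\infty$. If $h(v,1)\to\infty$, let $w\to\infty$, noting that $c_0$ does not depend on $w$. Then let $J\to\infty$ and $\gamma\to0$. ∎

A regular overhead is therefore achievable up to a constant exactly when $K(h)<\infty$, with or without randomness. When also $h(v,1)\to\infty$, the infimum of the constants for the expected delay is exactly $K(h)$.

## 5 Applications

### 5.1 The Price of Unknown Precision

The overhead $\ln(ev_\epsilon t)$ suits long durations, and $\ln(et)\ln\ln v_\epsilon$ suits short ones. They can be combined, with an exact trade-off between the constants.

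**Corollary 1 (Exact Trade-off)** *Let $a,b\in(0,\infty]$, not both infinite. Consider the requirement that, for small $\epsilon$ and all $t\ge1$,*

$$\bar\delta(\epsilon,t)\le v_\epsilon t\,\min\{a\ln(ev_\epsilon t),\ b\ln(et)\ln\ln v_\epsilon\}.$$

*Some stochastic strategy meets it if $1/a+1/b<1$, and none does if $1/a+1/b>1$.*

**Proof.** Let $\ell(v)=\ln(e+\ln v)$ and $h(v,t)=\min\{a\ln(evt),\,b\ln(et)\ell(v)\}$. This overhead is regular and $h(v,1)\to\infty$. Since $\ell(v)\sim\ln\ln v$ and the inequalities are strict, by Theorems 3 and 4 it suffices to show that $K(h)=1/a+1/b$.

If $vt\,h(v,t)=s$, then $vt=O(s)$ and $h(v,t)=O(\ln^2s)$. So $\ln(evt)\sim\ln s$ uniformly as $s\to\infty$, and one of $v,t$ is at least $s^{1/3}$. Considering these two cases gives

$$g_w(s,c)\le\frac{1+o(1)}c\Big(\frac1{a\ln s}+\frac1{b\ln(ec)\ln\ln s}+\frac3{b\,\ell(w)\ln s}\Big).$$

Summing over $c=O(s)$ and letting $w\to\infty$ yields $K(h)\le1/a+1/b$.

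Conversely, fix $w$ and $\beta\in(0,1/2)$. For large $s$ and $c\le s^{1-\beta}$, the equation $vc\,h(v,c)=s$ has a solution $v\ge w$. Hence

$$g_w(s,c)\ge\frac{1-o(1)}c\max\Big\{\frac1{a\ln s},\ \frac1{b\ln(ec)\ln\ln s}\Big\}.$$

Use the second term for $c\le s^\beta$ and the first for $s^\beta<c\le s^{1-\beta}$. The load is then at least $1/b+(1-2\beta)/a$. Let $\beta\to0$. ∎

Taking $a=\infty$ shows that the optimal constant in front of $v_\epsilon t\ln(et)\ln\ln v_\epsilon$ is $1$. One may instead insist on a delay linear in $m_\epsilon$ and pay the whole price in $t$.

**Corollary 2 (Delay Linear in the Net Size)** *Let $\varphi$ be positive, continuous and nondecreasing on $[1,\infty)$, with $\varphi(2t)/\varphi(t)\to1$. Some deterministic strategy has delay $O(m_\epsilon t\varphi(t))$, uniformly in $\epsilon$ and $t$, if and only if*

$$\sum_{c\ge1}\frac1{c\,\varphi(c)}<\infty.$$

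*The same criterion holds for the expected delay of stochastic strategies.*

**Proof.** For $h(v,t)=\varphi(t)$, we have $g_w(s,c)=1/(c\varphi(c))$ if $wc\varphi(c)\le s$, and $0$ otherwise. So $K(h)$ is the sum of the series. Apply Theorems 3 and 4 together with (2). Larger $\epsilon$ are covered by monotonicity of the delay. ∎

For large $t$, then, $m_\epsilon t\log t(\log\log t)^2$ is achievable uniformly in $\epsilon$, whereas $m_\epsilon t\log t\log\log t$ is not.

### 5.2 The Luby Strategy with Random Weights

We finally determine, up to constants, the expected delay left open in [LCM11].

**Proposition 6 (Delay of $\mathcal L^r$)** *For small $\epsilon$ and all $t\ge1$, strategy $\mathcal L^r$ satisfies*

$$\bar\delta(\epsilon,t)=\Theta\big(v_\epsilon t\ln(v_\epsilon t)\big),\qquad\mathbb E\,\delta(\epsilon,t)=\Omega\big(v_\epsilon t\ln v_\epsilon\ln(v_\epsilon t)\big),$$

*with constants depending on $\Lambda$ and the norm.*

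**Proof.** The prefix of $\mathcal L$ ending with the first $2^r$ contains $2^{r-i}$ runs of length $2^i$ for each $0\le i\le r$, and lasts $(r+1)2^r$. Put $r=\lceil\log_2c\rceil+\lfloor\log_2N\rfloor$. The $N$-th run of length at least $c$ lies in this prefix but not in the previous one. It therefore reaches $c$ steps at time $\Theta(F(cN))$, where $F(x)=x\ln(2x)$ is convex and increasing on $[1,\infty)$.

Write $v=v_\epsilon$, and define $X$ as in (7), now for uniform weights. By (5), $\sigma/v\le p\le1/v$, so $x=c\,\mathbb EX=\Theta(vt)$. Jensen's inequality, the bound $\ln y\le y-1$ and (7) give

$$F(x)\le\mathbb EF(cX)\le F(x)+\mathbb E[cX(cX/x-1)]\le F(x)+x.$$

This proves the first claim.

For the second, take a maximal subset of $\Lambda$ with pairwise distances at least $2\epsilon$. It has $q\ge2^{-n}v$ points, and their $\epsilon$-balls are disjoint. By time $\delta(\epsilon,t)$ each ball must receive a run of length at least $\lfloor t\rfloor$. While $i$ balls remain, such a run hits one of them with probability at most $i/v$. The expected number of such runs needed is thus at least $v\sum_{i\le q}1/i=\Omega(v\ln v)$. Apply Jensen's inequality to $F$ again. ∎

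For fixed $t$ and $d$, strategy $\mathcal L^r$ thus needs expected time $\Omega(m_\epsilon\log^2m_\epsilon)$ to serve all directions. Strategy $\mathcal H$ always does so in time $O(m_\epsilon\log\log m_\epsilon)$.

## 6 Conclusion

One deterministic strategy can serve every precision. For a fixed convex body of weights, the worst-case price of not knowing $\epsilon$ has order $\log\log(1/\epsilon)$. For small $\epsilon$ and long durations the price can be brought arbitrarily close to $1$.

Two questions remain. The first is whether the factor $\ln d$ between Theorems 1 and 2 is necessary. The second is how to reach these constants efficiently. Our weight sequence comes from an existence argument, we have not optimized the thresholds on $\epsilon$ and $t$, and we make no claim about performance on benchmarks.

## Appendix

### The Weight Sequence

**Proof of Proposition 4.** Put $\beta=\gamma/14$ and take $\mu$ from Proposition 3 with parameter $\beta$. Choose $\epsilon_0$ so that the conclusion of that proposition, the bounds (2) and $v_\epsilon\ge1$ hold for all $\epsilon\le\epsilon_0$. Let $Q=C_\beta d\ln d\ge4/\beta^3$, with the constant to be fixed in Step 1.

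*Step 1: one multiset for all radii.* We claim that for each integer $M\ge1$ there is a multiset of between $M$ and $(1+\beta)M$ points with the following property. Whenever $\lambda\in\Lambda$, $\epsilon\le\epsilon_0$ and $M\ge Qv_\epsilon$, it has at least $(1-\beta)^4M/v_\epsilon$ points in $B(\lambda,\epsilon)$.

For $j\ge0$ put $q_j=Q(1-\beta)^{-j}$ and define $r_j$ by $M/v_{r_j}=q_j$. Keep the indices with $r_j\le\epsilon_0$. By (2) there is a $(\beta r_j/n)$-net $D_j$ with $|D_j|\le(2d/\beta)^dM/q_j$.

Draw $M$ points independently from $\mu$. For $z\in D_j$, the expected number of them in $B(z,(1-\beta/n)r_j)$ is at least

$$(1-\beta)(1-\beta/n)^nq_j\ge(1-\beta)^2q_j\ge q_j/2.$$

By Chernoff's bound, the actual number is below $(1-\beta)^3q_j$ with probability at most $e^{-\beta^2q_j/4}$. Whenever this happens, add $\lceil q_j\rceil\le2q_j$ copies of $z$. Since $q_j\ge Q(1+\beta j)$ and $\beta^3Q\ge4$, the expected number of added points is at most

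$$2M(2d/\beta)^d\sum_{j\ge0}e^{-\beta^2q_j/4}\le4M(2d/\beta)^de^{-\beta^2Q/4}.$$

This is at most $\beta M$ for a suitable $C_\beta$. Fix an outcome with at most $\beta M$ added points.

Given $\lambda$ and $\epsilon$ as in the claim, take the largest $j$ with $r_j\le\epsilon$. Then $q_j\ge(1-\beta)M/v_\epsilon$. Some $z\in D_j$ is within $\beta r_j/n$ of $\lambda$, and $B(z,(1-\beta/n)r_j)\subset B(\lambda,\epsilon)$. This proves the claim.

*Step 2: blocks.* Let $R_0=5Q/\beta$, $J=\lceil\log_2R_0\rceil$ and $M_l=\lceil(1+\beta)^l\rceil$ for $l\ge0$. Block $l$ starts with the multiset of Step 1 for $M=M_l$. Then, for each $j=0,\dots,J$, it contains $2^j$ copies of a multiset of

$$\Big\lfloor\frac{\beta M_l}{(J+1)2^j}\Big\rfloor$$

points of $\Lambda$, chosen to minimize the largest distance from a point of $\Lambda$ to the multiset. If this size is positive, a minimizer exists by compactness. It is an $\epsilon$-net whenever its size is at least $m_\epsilon$. Block $l$ has at most $(1+2\beta)M_l$ points. The sequence $x_1,x_2,\dots$ lists the blocks in order.

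Suppose the first $N$ terms contain exactly $L$ complete blocks, and put $\Sigma=\sum_{l<L}M_l$. Then $M_L\le\beta\Sigma+2$ and $N\le(1+2\beta)(\Sigma+M_L)$. Together with a geometric sum, this gives

$$\Sigma\ge(1-3\beta)N-2,\qquad\sum_{l:\,M_l<y}M_l\le\frac{4y}\beta\quad\text{for every }y>0.\tag{8}$$

*Step 3: the two bounds.* Apply Step 1 to the complete blocks with $M_l\ge Qv_\epsilon$. By (8),

$$Z\ge(1-\beta)^4\,\frac{\Sigma-4Qv_\epsilon/\beta}{v_\epsilon}\ge(1-7\beta)\frac N{v_\epsilon}-R_0.\tag{9}$$

This is the first bound.

For the second, let $k\ge1$ be an integer with $N\ge C_\gamma km_\epsilon\ln d$. We show that $Z\ge k$ if $C_\gamma$ is large enough. If $k\ge R_0$, then $N\ge4kv_\epsilon$ and (9) gives $Z\ge2k-R_0\ge k$.

If $k<R_0$, choose $j\le J$ with $k\le2^j<2k$, and put $y=2k(J+1)m_\epsilon/\beta$. Every block with $M_l\ge y$ contains $2^j\ge k$ copies of an $\epsilon$-net. Since $J+1\le C_\beta\ln d$, a large enough $C_\gamma$ ensures $\Sigma>4y/\beta$. By (8), one of the complete blocks then has $M_l\ge y$. ∎

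### Growth of the Net Size

**Proposition 7 (No Large Jumps)** *For every $\gamma\in(0,1)$ and every sufficiently large real $q$, there is an $\epsilon$ with $(1-\gamma)q\le m_\epsilon\le q$.*

**Proof.** Let $\beta=\gamma/(2n4^n)$. Shrink $\Lambda$ by the factor $1-\beta$ toward one of its points, obtaining $\Lambda'\subset\Lambda$. A smallest $\epsilon$-net of $\Lambda$ becomes a $(1-\beta)\epsilon$-net of $\Lambda'$.

The closure of $\Lambda\setminus\Lambda'$ has volume at most $n\beta V$, so for small $\epsilon$ its $\epsilon/4$-neighborhood has volume at most $2n\beta V$. A maximal subset of $\Lambda\setminus\Lambda'$ with pairwise distances at least $\epsilon/2$ therefore has at most $2n\beta4^nv_\epsilon\le\gamma m_\epsilon$ points. Adding these points gives a $(1-\beta)\epsilon$-net of $\Lambda$, and so $m_{(1-\beta)\epsilon}\le(1+\gamma)m_\epsilon$.

The nondecreasing sequence $m_{(1-\beta)^j}$ thus tends to infinity, with consecutive ratios eventually at most $1+\gamma$. For large $q$, its last term not exceeding $q$ is at least $q/(1+\gamma)\ge(1-\gamma)q$. ∎
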